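# The Modified Newton Method Converges Almost Everywhere for Normal Matrices but Can Cycle for Nearly Normal Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Newton method of Chen and Dai is started by a singular value decomposition. We show that for normal matrices this step can be dropped: the method converges from almost every pair of initial shift and initial vector, with R-order at least $2+\sqrt5$. The same holds for unitarily diagonalisable linear pencils with nonsingular leading coefficient. Normality cannot be relaxed to a bound on the eigenvector condition number. For every $\kappa>1$, there are open sets of matrices of orders 16 and 20, with this condition number below $\kappa$, on which the method has attracting cycles, respectively without and with the initial decomposition.

**AMS subject classifications:** 65F15, 37N30

**Key words:** Eigenvalue problem, smallest singular value, Newton method, global convergence, attracting cycle.

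## 1. Introduction

Let $T(\lambda)$ be an $n\times n$ matrix that depends analytically on $\lambda\in\mathbb C$. The eigenvalues of the problem

$$T(\lambda)x=0 \tag{1.1}$$

are the zeros of $\sigma_{\min}(T(\lambda))$. Guo, Lin and Wang [4] compute them by the Newton method

$$\lambda_{k+1}=\lambda_k-\frac{\sigma_k}{u_k^HT'(\lambda_k)v_k}, \tag{1.2}$$

where $\sigma_k$ is the smallest singular value of $T(\lambda_k)$, with left and right singular vectors $u_k$ and $v_k$. For $T(\lambda)=\lambda I-A$, O'Leary and Stewart [6] proved local convergence of this iteration and allowed inexact singular vectors. Koutis [5] noted that it takes one step if $A$ is normal, and that the local theory does not explain its observed behaviour from distant starting points. Chen and Dai [3] compute a singular value decomposition (SVD) only once, and then update the vectors by one step of inverse iteration per shift. Their analysis is local and uses the initial SVD.

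We ask whether this last SVD is needed, and when the modified method converges globally. For $n=1$ it is the scalar Newton method, which has an attracting cycle for $\lambda^3-2\lambda+2$. We therefore consider linear problems.

The closest global results concern the Rayleigh quotient iteration. Parlett and Kahan [8] treated Hermitian matrices and Parlett [7] normal ones, using the monotonicity of the residuals. Batterson and Smillie proved that for symmetric matrices the exceptional starting vectors form a null set [1], and that the iteration fails on open sets of real nonsymmetric matrices [2].

For the method of [3] the residuals are not monotone (Example 4.1). We observe instead that its Newton step is an involution that preserves an explicit measure, while for normal matrices its inverse iteration step expands this measure. This gives convergence from almost every start without any SVD (Theorem 3.1). We then construct attracting cycles for matrices whose eigenvector condition number is arbitrarily close to 1 (Theorem 4.1). To our knowledge, both results are new. We recall the reduction to squared spectral coordinates and the use of volume growth from [1], and claim neither idea. Producing attracting cycles by tuning parameters is also standard; cf. [2].

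Section 2 states the algorithm and rewrites it as a dynamical system. Section 3 proves the convergence theorem, Section 4 contains the examples, and Section 5 concludes.

## 2. Modified Newton Method without SVD

Norms are Euclidean unless stated otherwise. The letters $C,c$ denote positive constants that may change from line to line.

**Algorithm 2.1.** Choose a shift $\lambda_1$ and a unit vector $u_0$. For $k=1,2,\dots$:

1. Put $v_k=T(\lambda_k)^{-1}u_{k-1}/\|T(\lambda_k)^{-1}u_{k-1}\|$.
2. Put $u_k=T(\lambda_k)^{-H}v_k/\|T(\lambda_k)^{-H}v_k\|$ and $\sigma_k=u_k^HT(\lambda_k)v_k$.
3. Compute $\lambda_{k+1}$ from (1.2).

Algorithm 2.3 of [3] is the case of the *SVD start*, in which $\lambda_0$ is given and $u_0,\lambda_1$ come from the smallest singular triplet of $T(\lambda_0)$ and (1.2).

For $T(\lambda)=\lambda I-A$ and $R=T(\lambda_k)^{-1}$, one step reads

$$u_k\propto R^HRu_{k-1},\qquad \lambda_{k+1}=\lambda_k-\frac{\|Ru_{k-1}\|^2}{(Ru_{k-1})^HR^2u_{k-1}}. \tag{2.1}$$

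For any linear pencil, $T(\lambda_k)^Hu_k=\sigma_kv_k$ and $u_k^HT(\lambda_{k+1})v_k=0$. Hence

$$u_k^HT(\lambda_{k+1})T(\lambda_k)^Hu_k=0, \tag{2.2}$$

a condition that is symmetric in the two shifts.

Until the end of Section 3 we assume that

$$T(\lambda)=U\operatorname{diag}\big(b_1(\lambda-t_1),\dots,b_n(\lambda-t_n)\big)V^H, \tag{2.3}$$

where $U,V$ are unitary, $b_j>0$, and the $t_j$ are not all equal. (If they are, $\lambda_2$ is the eigenvalue.) This includes $\lambda I-A$ for every nonscalar normal $A$. A holomorphic unitary matrix is constant, so the existence of an analytic SVD asserted in [3, Lemma 3.1], if read holomorphically, forces a pencil to be unitarily diagonalisable. We do not use that lemma.

Let $\mathbb K=\mathbb C$. If all $t_j$ are real, we also allow $\mathbb K=\mathbb R$. Put $d=\dim_{\mathbb R}\mathbb K$. We write $\lambda\in\mathbb K\cup\{\infty\}$ as $\xi_1/\xi_2$ with $\xi\in\mathbb K^2\setminus\{0\}$ and set

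$$\ell_j(\xi)=b_j(\xi_1-t_j\xi_2),\qquad q_j(\lambda)=|\ell_j(\xi)|^2/\|\xi\|^2 .$$

Let $X$ be the compact space of pairs $x=(p,\lambda)$, where $p$ is a probability vector in $\mathbb R^n$ and $\lambda\in\mathbb K\cup\{\infty\}$. We use the $\ell^1$ distance in $p$ and the chordal distance in $\lambda$. Let $X^\circ$ be the part of $X$ where all $p_j>0$. Define

$$M_s(x)=\sum_jp_jq_j(\lambda)^s,\qquad \varrho=M_1,\qquad J=\frac{M_3}{M_1M_2}.$$

On the set $\{\varrho>0\}\supset X^\circ$, define a smooth map $N(p,\lambda)=(p,\lambda')$ by

$$\sum_jp_j\ell_j(\xi')\overline{\ell_j(\xi)}=0. \tag{2.4}$$

Then $\lambda'\ne\lambda$, and $N(Nx)=x$ whenever $\varrho(Nx)>0$. Define also $S(p,\lambda)=(p',\lambda)$ by $p_j'\propto p_jq_j(\lambda)^{-2}$, and put $F=S\circ N$.

Let $p_j^k=|(U^Hu_k)_j|^2$ and $x_k=(p^k,\lambda_k)$. Steps 1 and 2 and equation (2.2) give

$$x_1=S(p^0,\lambda_1),\qquad Nx_k=(p^k,\lambda_{k+1}),\qquad x_{k+1}=Fx_k .$$

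The maps $S$ and $F$ are diffeomorphisms between open subsets of $X^\circ$ of full measure. Thus for almost every $(\lambda_1,u_0)$ all iterates are defined and finite, and it suffices to prove convergence for almost every $x_1$.

## 3. Almost Everywhere Convergence of Modified Newton Method

With $y_j=\log(p_j/p_n)$, we equip $X^\circ$ with the infinite measure

$$\mathrm dm=\frac{\mathrm dy_1\cdots\mathrm dy_{n-1}\,\mathrm d\lambda}{\varrho(p,\lambda)^d\,(1+|\lambda|^2)^d},$$

where $\mathrm d\lambda$ is Lebesgue measure on $\mathbb K$.

**Lemma 3.1.**

(a) *On $\{\varrho>0\}$ we have $J\ge1$, with equality if and only if $q_j(\lambda)$ is the same for all $j$ with $p_j>0$.*

(b) *Along an orbit, $\varrho(Nx_{k-1})=J(x_k)\varrho(x_k)$ and $\|p^k-p^{k-1}\|_1\le2\sqrt{J(x_k)-1}$.*

(c) *The map $N$ preserves $m$, and the Jacobian of $F$ at $x$ with respect to $m$ is $J(Fx)^d$.*

*Proof.* Part (a) follows from

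$$2(M_3-M_1M_2)=\sum_{i,j}p_ip_j(q_i-q_j)^2(q_i+q_j).$$

Evaluate $p_j,q_j,M_s,J$ at $x_k$. Then $p_j^{k-1}=p_jq_j^2/M_2$, so $\varrho(Nx_{k-1})=M_3/M_2=J\varrho$. By the Cauchy–Schwarz inequality,

$$\|p^k-p^{k-1}\|_1\le\frac1{M_2}\sum_{i,j}p_ip_j|q_i^2-q_j^2|\le\frac{2\sqrt{M_1(M_3-M_1M_2)}}{M_2}\le2\sqrt{J-1}.$$

For (c), fix $p$. Let $t$ and $r^2>0$ be the mean and variance of the $t_j$ with weights proportional to $p_jb_j^2$. Equation (2.4) becomes $(\lambda'-t)\overline{(\lambda-t)}=-r^2$. On the fibre over $p$, the measure $m$ is a multiple of $(|\lambda-t|^2+r^2)^{-d}\mathrm d\lambda$, which this inversion preserves. The map $S$ fixes $\lambda$ and translates $y$. Its Jacobian with respect to $m$ is therefore $(\varrho/\varrho\circ S)^d$, and (b) applies. □

**Lemma 3.2.** *There is $\varepsilon_0>0$ such that, if $\varrho(Nx_{k-1})<\varepsilon_0$ for some $k$, then the shifts converge to an eigenvalue with R-order at least $2+\sqrt5$, and the $\sigma_k$ tend to zero.*

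*Proof.* If $\varrho(p^{k-1},\lambda_k)$ is small, there is an eigenvalue $t$ for which $e_k=|\lambda_k-t|$ and $w_{k-1}=\sum_{t_j\ne t}p_j^{k-1}$ are small. The definition of $S$ gives $w_k\le Cw_{k-1}e_k^4$. By (2.4),

$$\lambda_{k+1}-t=\frac{\sum_jp_j^kb_j^2(t_j-t)\overline{(\lambda_k-t_j)}}{\sum_jp_j^kb_j^2\overline{(\lambda_k-t_j)}}.$$

The numerator is $O(w_k)$ and the denominator has modulus at least $ce_k-Cw_k\ge ce_k/2$. Thus $e_{k+1}\le Cw_{k-1}e_k^3$. After multiplying all $e_k$ by one large constant, we have

$$e_{k+1}\le w_{k-1}e_k^3,\qquad w_k\le w_{k-1}e_k^4 .$$

If $e_k\le\theta$ and $w_{k-1}\le\theta^{\sqrt5-1}$ with $\theta$ small, the same bounds therefore hold at the next step with $\theta^{2+\sqrt5}$ in place of $\theta$. Finally, $\sigma_k^2\le C(e_k^2+w_k)$. □

Call $x^*\in X$ *neutral* if $\varrho>0$ and $J=1$ at both $x^*$ and $Nx^*$. Volume is not expanded at such points. For a normal matrix they come from sets of concyclic eigenvalues, as do the exceptional points in [7, 9]. They may form continua, and $F$ may be discontinuous at them.

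**Lemma 3.3.** *For each neutral point $x^*$ there are open neighbourhoods $W$ of $x^*$ and $W'$ of $Nx^*$, and constants $C$ and $\theta>1$, with the following property. For $R\ge1$ and an integer $L\ge1$, let $Q$ be the set of $x\in X^\circ$ such that*

$$\min_jp_j\ge e^{-R},\qquad F^{2i}x\in W,\quad F^{2i+1}x\in W'\quad(0\le i\le2L).$$

*Then $m(Q)\le CR^n\theta^{-L}$.*

*Proof.* Let $I$ be the support of $p^*$. By Lemma 3.1(a), we can represent the shifts of $x^*$ and $Nx^*$ by vectors $\xi,\eta$ with $|\ell_j(\xi)|=|\ell_j(\eta)|=1$ for $j\in I$. Put $\omega_j=\ell_j(\eta)/\ell_j(\xi)$. Then $\sum_{j\in I}p_j^*\omega_j=0$ by (2.4). Represent nearby shifts by $\xi+a\eta$ and $\eta+\bar a\xi$, with $a\in\mathbb K$.

On the face where $p_j=0$ for $j\notin I$, a step of $F$ from either chart to the other is given by

$$\sum_{j\in I}p_j\bar\omega_j(1+a\omega_j)(1+a'\omega_j)=0,\qquad p_j'\propto p_j|1+a'\omega_j|^{-4}.$$

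With $\pi=p-p^*$, its linearisation at $(p^*,0)$ is

$$a'=-a-\sum_{j\in I}\pi_j\bar\omega_j,\qquad \pi_j'=\pi_j-4p_j^*\operatorname{Re}(a'\omega_j).$$

The real-linear map $a\mapsto\sum p_j^*\bar\omega_j\operatorname{Re}(a\omega_j)$ is symmetric and has trace 1. It therefore has an eigenvector $a$ with eigenvalue $\mu\ge1/2$. Let $\zeta>1$ solve $\zeta^2-4\mu\zeta-1=0$. Substitution shows that this $a$, together with

$$\pi_j=-\frac{4\zeta}{\zeta-1}\,p_j^*\operatorname{Re}(a\omega_j),$$

is an eigenvector $e$ of the linearisation with eigenvalue $\zeta$.

Now fix $i_0\in I$ and use the coordinates $a$ and $w_j=p_j/p_{i_0}$, $j\ne i_0$. The map $S$ multiplies $w_j$ by $(q_{i_0}/q_j)^2$. Let $Z$ be the set of $j$ for which $t_j$ is the shift of $x^*$ or of $Nx^*$. It is disjoint from $I$. For small $W,W'$, two consecutive steps through these neighbourhoods multiply each $w_j$, $j\in Z$, by at least 4. Indeed, one factor is arbitrarily large and the other is bounded below. For $x\in Q$, these coordinates are consequently $O(4^{-L})$ during the first $2L$ steps.

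Let $\hat x$ denote $x$ with these coordinates set to zero. The other coordinates of $Fx$ are smooth functions of $x$ near $x^*$ and near $Nx^*$. Hence $F^2$ restricts to a smooth map $\Phi$ of the subspace $\{x=\hat x\}$ near its fixed point $x^*$, and

$$\widehat{F^{2i+2}x}=\Phi\big(\widehat{F^{2i}x}\big)+O(4^{-L}),\qquad x\in Q,\quad 0\le i<L. \tag{3.1}$$

Split this subspace into the spectral subspaces $E^u$ and $E^c$ of $D\Phi(x^*)$ that belong to eigenvalues of modulus $>1$ and $\le1$. Then $e\in E^u$. Choose $\theta\in(1,4)$, $\gamma>0$ and a norm $|h|=|h^u|+|h^c|$ such that $D\Phi(x^*)$ expands $E^u$ by at least $\theta+\gamma$ and has norm at most $\theta-\gamma$ on $E^c$. Shrink $W$ so that $\Phi-D\Phi(x^*)$ has Lipschitz constant at most $\gamma$.

Take two points of $Q$ that differ by a multiple of $e$, and let $h_i$ be the difference of their sequences (3.1). The numbers $D_i=|h_i^u|-|h_i^c|$ satisfy

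$$D_{i+1}\ge\theta D_i-C4^{-L}.$$

Since $D_L$ is bounded, $|h_0|=D_0\le C\theta^{-L}$. Thus $Q$ meets each line parallel to $e$ in a set of length at most $C\theta^{-L}$.

On $W$, the measure $m$ has bounded density in the variables $a$, $w_j$ ($j\in I$) and $\log w_j$ ($j\notin I$). The last variables are constant on these lines and lie in $[-R,C]$. Fubini's theorem completes the proof. □

**Theorem 3.1.** *Let $T$ have the form (2.3). For almost every $\lambda_1\in\mathbb K$ and unit vector $u_0\in\mathbb C^n$, in the sense of the product measure, Algorithm 2.1 is well defined, $\sigma_k\to0$, and $\lambda_k$ converges to an eigenvalue with R-order at least $2+\sqrt5$.*

*Proof.* Fix $\varepsilon>0$. Let $E$ be the set of $x_1$ with an infinite orbit such that $\min_jp_j^1\ge\varepsilon$ and $\varrho(Nx_k)\ge2\varepsilon$ for all $k$. By Lemma 3.2, it suffices to prove $m(E)=0$ for each $\varepsilon$. Constants below may depend on $\varepsilon$.

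Let $L$ be a large integer, and put

$$K=L^4,\qquad G=\sum_{k=2}^K\log J(x_k).$$

On $E$, Lemma 3.1(b) gives $\varrho(x_k)\ge2\varepsilon/J(x_k)$ for $k\ge2$. Therefore

$$p_j^k=p_j^{k-1}\frac{M_2(x_k)}{q_j(\lambda_k)^2}\ge\frac{c\,p_j^{k-1}}{J(x_k)^2},$$

and so

$$\min_jp_j^k\ge e^{-C(K+G)}\qquad(k\le K). \tag{3.2}$$

*Orbits with $G\ge L$.* The set $Y_R=\{\varrho\ge\varepsilon,\ \min_jp_j\ge e^{-R}\}$ has measure at most $CR^n$ for $R\ge1$. Consider the part of $E$ where $g\le G<g+1$, for an integer $g\ge L$. The injective map $N\circ F^{K-1}$ sends it into $Y_{C(K+g)}$ with Jacobian at least $e^g$. Hence

$$m\big(E\cap\{G\ge L\}\big)\le C\sum_{g\ge L}e^{-g}(L^4+g)^n. \tag{3.3}$$

*Orbits with $G<L$.* The set $\{2,\dots,K\}$ contains at least $cL^3$ disjoint blocks of $4L+2$ consecutive indices. On one block, starting at $s$ say, $\sum\log J(x_k)\le CL^{-2}$. On this block $\varrho(x_k)\ge\varepsilon$, and the Cauchy–Schwarz inequality gives

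$$\sum\sqrt{J(x_k)-1}\le CL^{-1/2}.$$

By Lemma 3.1(b), $x_k$ lies within $2\sqrt{J(x_k)-1}$ of $Nx_{k-1}$. Since $N$ is Lipschitz on $\{\varrho\ge\varepsilon\}$ and $N(Nx_{k-1})=x_{k-1}$, we obtain

$$\operatorname{dist}(x_{k+1},x_{k-1})\le C\Big(\sqrt{J(x_k)-1}+\sqrt{J(x_{k+1})-1}\Big).$$

Throughout the block, $x_{s+2i}$ is therefore within $CL^{-1/2}$ of $x_s$, and $x_{s+2i+1}$ is within $CL^{-1/2}$ of $Nx_s$. Moreover, $J(x_s)$ and $J(Nx_s)$ tend to 1 uniformly as $L\to\infty$.

Let $\Gamma$ be the compact set of neutral points with $\varrho\ge\varepsilon$ and $\varrho\circ N\ge\varepsilon$. By compactness, the distance from $x_s$ to $\Gamma$ tends to zero uniformly. Cover $\Gamma$ by finitely many sets $W\cap N^{-1}(W')$ from Lemma 3.3. For large $L$, the block alternates between $W$ and $W'$ for one of these pairs. By (3.2), $x_s$ belongs to the corresponding set $Q$ with $R=CK$.

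Taking preimages under $F$ does not increase $m$, and there are at most $K$ values of $s$. Thus, for some $\theta>1$,

$$m\big(E\cap\{G<L\}\big)\le CL^{4n+4}\theta^{-L}. \tag{3.4}$$

Both (3.3) and (3.4) tend to zero as $L\to\infty$. □

## 4. Examples

**Example 4.1.** Let $T(\lambda)=\lambda I-\operatorname{diag}(1,-1)$ and $l_k=\log|(\lambda_k-1)/(\lambda_k+1)|$. By (2.4), $l_k+l_{k+1}=\log(p_2^k/p_1^k)$. The definition of $S$ then gives

$$l_{k+1}=4l_k+l_{k-1},$$

and $l_1,l_2$ can be prescribed arbitrarily. Almost every solution grows like $(2+\sqrt5)^k$, so the order in Theorem 3.1 is sharp.

The solution $l_k=-M(2-\sqrt5)^{k-1}$ tends to zero, so $\liminf\sigma_k\ge1$. Yet $\sigma_1\to0$ as $M\to\infty$. Thus exceptional orbits exist, and the residuals can grow by an arbitrarily large factor.

From now on $T(\lambda)=\lambda I-A$. Let $\mathcal N_n(\kappa)$ be the open set of $n\times n$ matrices that have distinct eigenvalues and an eigenvector matrix of condition number less than $\kappa$. Vectors $u_k$ are considered up to scalar factors. A cycle is *attracting* if the derivative of its return map has spectral radius less than 1. Such a cycle persists under small smooth perturbations, and so does membership of its basin.

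**Theorem 4.1.** *Let $\kappa>1$. In each of the following cases there is a nonempty open set of data for which the shifts approach a cycle that contains no eigenvalue:*

(a) *the method (1.2) with exact singular vectors, with data $(A,\lambda_0)$ and $A\in\mathcal N_8(\kappa)$;*

(b) *Algorithm 2.1, with data $(A,\lambda_1,u_0)$ and $A\in\mathcal N_{16}(\kappa)$;*

(c) *Algorithm 2.1 with the SVD start, with data $(A,\lambda_0)$ and $A\in\mathcal N_{20}(\kappa)$.*

By persistence, one example with an attracting cycle suffices in each case. Examples 4.2, 4.3 and 4.4 prove (a), (b) and (c), respectively.

**Example 4.2.** For $0<\tau<1$ and $e=(\cos\vartheta,\sin\vartheta)^T$, put

$$B_\vartheta=\begin{pmatrix}0&I-(1-\tau)ee^T\\ \operatorname{diag}(1,-1)&0\end{pmatrix}.$$

As $\tau\to1$, this tends uniformly to an orthogonal matrix with eigenvalues $\pm1,\pm\mathrm i$. Fix $\tau$ so close to 1 that $B_\vartheta\in\mathcal N_4(\kappa)$ for all $\vartheta$.

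The singular values of $B_\vartheta$ are $1,1,1,\tau$. Hence $\sigma=\sigma_{\min}(zI-B_\vartheta)$ is real analytic near $z=x+\mathrm iy=0$. It is even in $x$ and in $y$, because $B_\vartheta$ is real and unitarily similar to $-B_\vartheta$. Second-order perturbation of the eigenvalue $\tau^2$ of $B_\vartheta^HB_\vartheta$ gives

$$\sigma^2=\tau^2-\frac{2\tau}{1-\tau^2}\big[(\tau+\cos2\vartheta)x^2+(\tau-\cos2\vartheta)y^2\big]+O(|z|^4). \tag{4.1}$$

With $\phi=\log\sigma$, the map (1.2) is $z\mapsto z-1/(\phi_x-\mathrm i\phi_y)$. At a real point its derivative is

$$\operatorname{diag}\big(\sigma\sigma_{xx}/\sigma_x^2,\ 1-\phi_{yy}/\phi_x^2\big).$$

Choose $\vartheta_\pm$ with $\cos2\vartheta_\pm=\pm\tau$. For $\vartheta=\vartheta_-$ and real $z$, we have $\sigma=\tau+\beta x^{2j}+\cdots$ with $\beta\neq0$ and $j\ge2$. Here $\sigma$ cannot be constant, because $\det((xI-B_\vartheta)^T(xI-B_\vartheta)-\tau^2I)$ is a monic polynomial. By (4.1), the equation $\sigma_{xx}=0$ defines a curve $\vartheta(x)=\vartheta_-+O(x^{2j-2})$. Along it,

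$$\sigma_x=-2j(2j-2)\beta x^{2j-1}(1+o(1)).$$

We can thus choose $(x_1,\vartheta_1)$ with $\sigma_{xx}=0$ and with $\gamma=\phi_x$ nonzero and arbitrarily small.

By (4.1), the map $(x,\vartheta)\mapsto(\phi_x,\phi_{yy})$ is locally invertible at $(0,\vartheta_+)$, where it vanishes. Choose $(x_2,\vartheta_2)$ with $\phi_x=-\gamma$ and $\phi_{yy}=\gamma^2$. Put

$$A=B_{\vartheta_1}\oplus(sI+B_{\vartheta_2}),\qquad s=x_1-x_2-1/\gamma .$$

For small $\gamma$, the first block determines $\sigma_{\min}$ near $x_1$ and the second determines it near $s+x_2$. The method (1.2) exchanges these two points. Its derivatives there have the forms $\operatorname{diag}(0,*)$ and $\operatorname{diag}(*,0)$, whose product is zero. This proves (a). □

**Example 4.3.** We use four small clusters of eigenvalues and let the shifts visit their centres in turn. As in Example 4.2, successive steps annihilate real and imaginary perturbations of the shift. The additional task is to control the perturbations carried by the vector.

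*The matrix.* For $l=0,1,2,3$, let

$$\mathcal B_l=\{1/\alpha_l,\ -1/\beta_l,\ \mathrm i,\ -\mathrm i\}.$$

The real parameters $\alpha_l,\beta_l$ are near $1/\sqrt3$ for even $l$ and near $\sqrt3$ for odd $l$. Cluster indices are taken modulo 4. Identify $\mathbb C^{16}$ with the functions $f(l,b)$, $b\in\mathcal B_l$. Define the mean and the oscillation of $f$ on cluster $l$ by

$$\langle f\rangle_l=\frac{\sum_{b\in\mathcal B_l}|b|^2f(l,b)}{\sum_{b\in\mathcal B_l}|b|^2},\qquad [f]_l=f(l,\cdot)-\langle f\rangle_l .$$

Use the inner product $\sum_l\langle\bar ff'\rangle_l$. Let $D$ be multiplication by $l+\delta b$, and let

$$(Gf)(l,b)=f(l,b)+\nu\big(\langle f\rangle_{l-1}+\langle f\rangle_{l+1}\big).$$

The operator $G$ is self-adjoint with eigenvalues $1$ and $1\pm2\nu$, and it leaves oscillations unchanged. Fix a small $\nu>0$. Then $A=G^{1/2}DG^{-1/2}$, written in an orthonormal basis, belongs to $\mathcal N_{16}(\kappa)$ for all small $\delta>0$.

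Consider a step with shift $k+\delta z$, $k\in\{0,1,2,3\}$, applied to the vector $G^{1/2}f$. Put

$$r(l,b)=\frac{\delta}{k-l+\delta(z-b)},\qquad a_l=\langle rf\rangle_l,\qquad s_l=a_{l-1}+a_{l+1},$$

and let $h=\bar r\,G(rf)=|r|^2f+\nu s_l\bar r$. Write the next shift as $k^++\delta z'$, where $k^+$ is $k+1$ modulo 4. Formula (2.1) becomes

$$f'=\frac{G^{-1}h}{\langle h\rangle_k},\qquad z'=z+\frac{k-k^+}{\delta}-\frac1g, \tag{4.2}$$

where

$$g=\frac{\sum_l\big(\langle r|rf|^2\rangle_l+\nu\bar s_l\langle r^2f\rangle_l\big)}{\sum_l\big(\langle|rf|^2\rangle_l+\nu\bar s_la_l\big)}. \tag{4.3}$$

Both $f'$ and $g$ extend smoothly to $\delta=0$, where $r$ vanishes off cluster $k$. Both are unchanged if $f$ is multiplied by a nonzero scalar. The step commutes with the reflection $z\mapsto\bar z$, $f(l,b)\mapsto\overline{f(l,\bar b)}$.

*The cycle.* Keep $z=0$. For $\delta=0$, the function $h$ is supported on cluster $k$. Therefore $f'$ is constant on each other cluster, and it equals $-\nu/(1-4\nu^2)\ne0$ on cluster $k+1$, whatever $f$ is. So the composition of the four maps $f\mapsto f'$ is constant. The implicit function theorem gives a periodic sequence $f_0,\dots,f_3$ that depends smoothly on $\alpha_l,\beta_l$ and $\delta$. By uniqueness, it is invariant under the reflection.

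For $\delta=0$ and $f=f_k$, we have $g=\langle r|r|^2\rangle_k/\langle|r|^2\rangle_k$ with $r=1/(z-b)$. At $z=x+\mathrm iy=0$, direct differentiation gives

$$g=\frac{\beta_k-\alpha_k}4,\qquad g^2+g_x=3g^2+\frac{2-3\alpha_k^2-3\beta_k^2}4,\qquad g^2-\mathrm ig_y=g^2+\frac{6-\alpha_k^2-\beta_k^2}4 .$$

For small $\delta$, we impose at $(0,f_k)$ the eight real equations

$$g=\frac{\delta}{k-k^+}\quad(\text{all }k),\qquad g^2+g_x=0\quad(k\text{ even}),\qquad g^2-\mathrm ig_y=0\quad(k\text{ odd}).$$

At $\delta=0$ they hold for the stated base values of $\alpha_l,\beta_l$, and their Jacobian in these parameters is block diagonal and nonsingular. They therefore have a solution that is smooth in $\delta$.

For this solution, the points $(0,f_k)$ form a cycle of (4.2) with shifts $0,1,2,3$, none of which is an eigenvalue. Moreover, $\partial z'/\partial x=0$ at the even steps and $\partial z'/\partial y=0$ at the odd steps.

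*Sizes on the cycle.* Below, $\lesssim$ hides constants that depend only on $\nu$. Consider step $k$.

- We have $\alpha_k-\beta_k=O(\delta)$, $\langle r^2\rangle_k=0$, and $[f]_l=O(\delta)$ for $l\ne k-1$. It follows that $\langle r\rangle_k$ and all $a_l$, $s_l$, $\langle r^2f\rangle_l$ are $O(\delta)$.
- On a cluster $l\ne k$, we have $r=O(\delta)$, $[r]_l=O(\delta^2)$, $\partial_zr=O(\delta^2)$ and $h=O(\delta^2)$.
- Consequently $[h]_l=O(\delta^3)$ for $l=k+1,k+2$. Applied to the preceding step, this gives $[f]_k=O(\delta^3)$.
- The quantities $g/\delta$, $\langle f\rangle_k$, $\langle h\rangle_k$ and the denominator in (4.3) are bounded and bounded away from zero.

*Linearisation.* Denote first variations by dots. Put

$$Z=|\dot z|,\qquad M=\max_l|\langle\dot f\rangle_l|,\qquad \psi_j=\|[\dot f]_{k-j}\|\quad(0\le j\le3),$$

and $\Psi=\psi_1+\psi_2+\psi_3$. The sizes above give

$$|\dot a_k|\lesssim\delta(Z+M)+\psi_0,\qquad |\dot a_{k-j}|\lesssim\delta(Z+M)+\delta^2\psi_j\quad(j\ne0).$$

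On cluster $k$ they give $|\dot h|\lesssim Z+M+\psi_0+\delta^2\Psi$. On cluster $l=k-j$, $j\neq0$, they give

$$|\langle\dot h\rangle_l|\lesssim\delta^3(Z+\psi_j)+\delta^2M+\delta|\dot s_l|,\qquad \|[\dot h]_l\|\lesssim\delta^3(Z+M)+\delta^2\psi_j+\delta^2|\dot s_l| .$$

We insert these bounds in

$$\dot f'=\langle h\rangle_k^{-1}G^{-1}\big(\dot h-h\langle\dot h\rangle_k/\langle h\rangle_k\big),$$

noting that the expression in parentheses has mean zero on cluster $k$.

It remains to vary $f$ in (4.3).

- A variation supported off cluster $k$ changes $g$ by $O(\delta^2M+\delta^3\Psi)$.
- The oscillation on cluster $k$ changes $g$ by $O(\psi_0)$.
- The indicator of cluster $k$ is a bounded multiple of $f$ minus $[f]_k$ minus the part of $f$ off cluster $k$. Multiples of $f$ do not change $g$, so the mean on cluster $k$ contributes $O(\delta^2M)$.

The quantities at step $k+1$ therefore satisfy

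$$\begin{aligned}
Z'&\lesssim\chi\delta^{-2}Z+M+\delta^{-2}\psi_0+\delta\Psi,\\
M'&\lesssim\delta^2(Z+M)+\delta\psi_0+\delta^3\Psi,\\
\psi_0'&\lesssim\delta^3(Z+M)+\delta^2(\psi_0+\psi_3)+\delta^4\psi_2+\delta^5\Psi,\\
\psi_1'&\lesssim Z+M+\psi_0+\delta^2\Psi,\\
\psi_2'&\lesssim\delta^2(Z+M+\psi_0+\Psi),\\
\psi_3'&\lesssim\delta^3(Z+M)+\delta^2(\psi_0+\psi_2)+\delta^4\Psi .
\end{aligned}\tag{4.4}$$

Here $\chi=0$ if $k$ is even and $\dot z$ is real, or if $k$ is odd and $\dot z$ is imaginary. Otherwise $\chi=1$.

The reflection splits the variations into two invariant subspaces, with $\dot z$ real in one and imaginary in the other. In each subspace, $\chi=0$ at every second step. Starting before such a step, (4.4) gives the following bounds, where an entry $e$ means $O(\delta^e)$.

| | $Z$ | $M$ | $\psi_0$ | $\psi_1$ | $\psi_2$ | $\psi_3$ |
|---|---|---|---|---|---|---|
| Initially | 0 | 5/2 | 9/2 | 3/2 | 3/2 | 3/2 |
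| After the step with $\chi=0$ | 5/2 | 2 | 3 | 0 | 2 | 3 |
| After the next step | 1/2 | 3 | 5 | 2 | 2 | 4 |

Each entry in the last row exceeds the one in the first row by at least $1/2$. Thus two steps contract the weighted maximum norm defined by the first row by a factor $O(\delta^{1/2})$. The derivative of the return map has spectral radius $O(\delta)$, which proves (b). □

**Example 4.4.** Let $A$ be the matrix of Example 4.3, and let $(\lambda_*,u_*)$ be a value of $(\lambda_k,u_{k-1})$ on its cycle. We add a distant block that sends an SVD start into the basin of this cycle.

Let $B=B_0$ be the matrix of Example 4.2 with $\vartheta=0$, and let $w$ be its left singular vector for $\tau$. For small $\eta,\mu>0$, put $W=\eta u_*w^H$ and

$$\tilde A=\begin{pmatrix}I&-W\\0&I\end{pmatrix}\begin{pmatrix}A&0\\0&\mu^{-1}I+B\end{pmatrix}\begin{pmatrix}I&W\\0&I\end{pmatrix}.$$

If $\nu$, $1-\tau$, $\eta$ and $\mu$ are small, then $\tilde A\in\mathcal N_{20}(\kappa)$. In terms of the resolvents $R_1,R_2$ of the two diagonal blocks,

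$$\tilde R(\lambda)=(\lambda I-\tilde A)^{-1}=\begin{pmatrix}R_1&R_1W-WR_2\\0&R_2\end{pmatrix}.$$

For $\lambda$ near the cycle, $\tilde R$ extends smoothly to $\mu=0$, where $R_2=0$. The step (2.1) then depends on $u=(u',u'')$ only through $a=u'+Wu''$. It acts on $(\lambda,a)$ as the step for $A$, followed by $a\mapsto(I+WW^H)a$. For small $\eta$, this limiting iteration has an attracting cycle. Its basin contains every $(\lambda_*,u)$ for which $a$ is a nonzero multiple of $u_*$.

For $\lambda_0=\mu^{-1}+z$ with $z$ near 0, the resolvent also extends smoothly to $\mu=0$, now with $R_1=0$. The function $\phi=-\log\|\tilde R(\mu^{-1}+z)\|$ is smooth near $z=\eta=\mu=0$. For $\eta=\mu=0$ it equals $\log\sigma_{\min}(zI-B)$, which has a nondegenerate critical point at 0 by (4.1). Hence the equation

$$\phi_x-\mathrm i\phi_y=\frac{\mu}{1+\mu(z-\lambda_*)}$$

has a continuous solution $z(\eta,\mu)$ with $z(0,0)=0$. For $\mu>0$ it says that the SVD start at $\lambda_0$ gives $\lambda_1=\lambda_*$.

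The corresponding vector $u_0$ is the leading right singular vector of $\tilde R(\lambda_0)$, and it depends continuously on $(\eta,\mu)$. At $\mu=0$ it has the form $(0,w_\eta)$, with $w_\eta\to w$ as $\eta\to0$. Thus $a=\eta(w^Hw_\eta)u_*\ne0$ for small $\eta>0$, and $(\lambda_*,u_0)$ lies in the basin. Fix such an $\eta$. By persistence, the same is true for small $\mu>0$. This proves (c) and completes the proof of Theorem 4.1. □

## 5. Conclusion

For normal matrices, and for the pencils (2.3), the modified Newton method needs no SVD. It converges from almost every initial pair, with the sharp R-order $2+\sqrt5$. No bound $\kappa>1$ on the eigenvector condition number gives the same guarantee for matrices of all orders, even if the SVD is retained.

The orders in Theorem 4.1 are not claimed to be minimal. The examples use eigenvalue clusters that are tight relative to the spread of the spectrum, and their basins may be very small. We have not decided whether almost everywhere convergence persists near each fixed normal matrix with distinct eigenvalues.
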